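# A Short Proof of the PMV-Instability Theorem for Large Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia's PMV-instability theorem determines how likely it is that a budget-$B$ coalition can move the histogram of $n$ independent votes from one polyhedron into another. It assumes a fixed number of vote types, with probabilities bounded away from zero. Its proof combines sensitivity analysis of linear and integer programs, several lattice constructions, and probability estimates from two earlier papers.

We give a short, self-contained proof of all cases, for both the maximizing and the minimizing adversary. Like the original proof, it needs rational vote operations, and we show that this assumption cannot be dropped. We use two decompositions. Every unstable histogram is a bounded seed plus equal-sized blocks of votes with fixed prices. After one conditioning, the random histogram is described by independent fair binomials. As applications, we recover the contaminated version of the theorem for $B=O(\sqrt n)$, and the $\Theta(\min\{B/\sqrt n,1\})$ likelihood of coalitional manipulation under Impartial Culture for common rules, fixed $m\ge3$ alternatives, $B\ge1$, and large $n$.

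## 1 Introduction

A few voters rarely decide a large election, but the Gibbard–Satterthwaite theorem shows that manipulation cannot be ruled out. Since the work of Pazner and Wesley [10] and Peleg [11], much research has therefore measured how often it is possible. Two standard events are *coalitional manipulation* (CM), where at most $B$ voters can obtain a winner they all prefer, and *margin of victory* (MoV), where at most $B$ voters can change the winner.

Xia [15] treated these events through one theorem about Poisson multinomial variables (PMVs). It says that the likelihood is zero, exponentially small, or of an explicit polynomial order determined by the dimensions of two cones. The statement is simple, but the proof is long. Much of it is spent passing between real and integer solutions of linear systems. This raises our question:

<p align="center"><b>Can the likelihood be read directly from the integer solutions?</b></p>

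### 1.1 Our Contributions

We show that it can. Throughout, the number of vote types is fixed, the set of vote distributions is closed and strictly positive, and vote operations are rational.

**A short proof of the main theorem (Theorem 1).** We prove the full version of [15, Theorem 1] from two lemmas.

- **Coins (Lemma 1).** Each agent draws a shortlist of one or two votes and chooses from it uniformly. Given the shortlists, all coordinates of the histogram but the last are independent shifted binomials.
- **Blocks (Lemma 2).** One finite list of priced integer vectors describes both the unstable histograms and the cones in the theorem, exactly and for all $n$ and $B$.

The upper bounds follow because the budget limits the number of blocks with positive price. Both polynomial lower bounds follow by varying the multiplicities of the blocks.

**Applications (Theorems 2–4).** The same lemmas give the contaminated version for $B=O(\sqrt n)$, the classification of CM and MoV under integer generalized scoring rules for $B$ up to a small multiple of $n$, and the tight bound for common rules. All four theorems are due to Xia. Our contribution is the proofs, and Section 6 credits the classical ideas they use.

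## 2 Preliminaries

The *size* of $x\in\mathbb R^q$ is $|x|=\sum_i x_i$. A *histogram* is a vector in $\mathbb Z_{\ge0}^q$, and a *distribution* is a nonnegative vector of size 1. Distances are in $L_\infty$ unless stated otherwise. Besides elementary linear algebra and convexity, we use three textbook facts.

- **(F1) Minkowski–Weyl** [12, Chapters 7–8]. A nonempty polyhedron $\{z:Az\le\mathbf b\}$ is the sum of a polytope and the cone $\{z:Az\le0\}$. If $A$ is rational, finitely many integer vectors generate this cone. Linear images of polyhedra are polyhedra.
- **(F2) Hoeffding** [6]. A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/n}$.
- **(F3) De Moivre–Laplace** [4, Chapter VII]. Every value of $\mathrm{Bin}(N,\frac12)$ has probability $O(N^{-1/2})$. For fixed $\rho$ and large $N$, every integer within $\rho\sqrt N$ of $N/2$ has probability $\Omega(N^{-1/2})$.

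## 3 The Semi-Random Model and the PMV-Instability Problem

**The model.** Let $\Pi$ be a nonempty closed set of distributions over $[q]$. We assume it is *strictly positive*: all probabilities are at least some $\epsilon>0$. An adversary picks $\vec\pi\in\Pi^n$, and each agent $j$ independently draws a vote from $\pi_j$. The histogram $X$ of the votes is a *PMV*, with mean $\mu=\sum_j\pi_j$.

The convex hull $\mathrm{CH}(\Pi)$ is compact and contains $\mu/n$. Conversely, by Carathéodory's theorem, each $\pi\in\mathrm{CH}(\Pi)$ is a convex combination of at most $q$ members of $\Pi$. Rounding the weights to multiples of $1/n$ gives a $\vec\pi$ whose mean is within $q$ of $n\pi$. We say that such a $\vec\pi$ *tracks* $\pi$.

**Definition 1 (Instability setting [15]).** An instability setting consists of:

- source and target polyhedra $\{x:A_Sx\le\mathbf b_S\}$ and $\{x:A_Tx\le\mathbf b_T\}$ in $\mathbb R^q$, with integer matrices and real right-hand sides;
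- a rational $q\times\ell$ matrix $\mathbf O$, whose columns are the *vote operations*;
- a real cost vector $c\in\mathbb R^\ell_{>0}$.

For a budget $B\ge0$, the set of *unstable histograms* is
$$\mathcal U_{n,B}=\{x\in\mathbb Z^q_{\ge0}:\ |x|=n,\ A_Sx\le\mathbf b_S,\ \exists o\in\mathbb Z^\ell_{\ge0}:\ c\cdot o\le B,\ A_T(x+\mathbf Oo)\le\mathbf b_T\}.$$

The *PMV-instability problem* is to estimate the supremum and infimum of $\Pr(X\in\mathcal U_{n,B})$ over $\vec\pi\in\Pi^n$.

**Asymptotic notation.** Implied constants may depend on the setting, on $\Pi$, and on parameters declared fixed. They never depend on $n$, $B$, or $\vec\pi$. Exponential bounds allow constant prefactors. Every size-$n$ histogram has probability at least $\epsilon^n$, so bounded values of $n$ affect only the constants. All proofs therefore assume that $n$ is large.

## 4 Solving the PMV-Instability Problem

The model of [15] also lets a second adversary modify $\psi n$ votes. We first treat $\psi=0$, which is the main theorem, and then $\psi>0$.

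### 4.1 The $\psi=0$ Case

**Intuitions.** Histograms within $O(\sqrt n)$ of the mean have probability of order $n^{-(q-1)/2}$, so we need to count the unstable ones among them. They turn out to be built from blocks. The multiplicity of a free block can vary by about $\sqrt n$, and that of any other block by about $\min\{B+1,\sqrt n\}$. Fixing the size removes one degree of freedom.

**Notation.** For $b\in[0,\infty]$, let
$$\mathcal C_b=\{x\in\mathbb R^q:\ A_Sx\le0,\ \exists o\in\mathbb R^\ell_{\ge0}:\ c\cdot o\le b,\ A_T(x+\mathbf Oo)\le0\}.$$
These sets are closed by (F1), increase with $b$, and satisfy $\mathcal C_{nb}=n\,\mathcal C_b$. Put
$$d_0=\dim\mathcal C_0,\quad d_\infty=\dim\mathcal C_\infty,\quad d_\Delta=d_\infty-d_0,\quad 
\Phi(n,B)=\frac{\min\{B+1,\sqrt n\}^{d_\Delta}}{(\sqrt n)^{q-d_0}}.$$
For the supremum, call $b$ *sufficient* if $\mathrm{CH}(\Pi)\cap\mathcal C_b\ne\emptyset$. For the infimum, call it sufficient if $\mathrm{CH}(\Pi)\subseteq\mathcal C_b$. Let $B^*$ be the infimum of the sufficient values. In [15], $B^*$ is written $B_{\mathrm{CH}(\Pi)}$ and $B^-_{\mathrm{CH}(\Pi)}$, respectively.

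**Theorem 1 (PMV-instability, $\psi=0$).** *Fix a closed and strictly positive $\Pi$ and an instability setting with rational operations. Let $\mathrm{opt}$ be $\sup$ or $\inf$, let $n\in\mathbb N$, and let $B\ge0$. If $\mathcal U_{n,B}=\emptyset$, then $\mathrm{opt}_{\vec\pi\in\Pi^n}\Pr(X\in\mathcal U_{n,B})=0$. Otherwise it is as follows, where in the last two rows $C_2,C_3$ are any fixed constants with $0<C_2<B^*<C_3$.*

| Case | Condition | Likelihood |
|---|---|---|
| Exponential | $\infty$ is not sufficient | $\exp(-\Theta(n))$ |
| Transition at $\sqrt n$ | $0$ is sufficient | $\Theta(\Phi(n,B))$ |
| Transition at $n$, below | $\infty$ is sufficient, $0$ is not, $B\le C_2n$ | $\exp(-\Theta(n))$ |
| Transition at $n$, above | $\infty$ is sufficient, $0$ is not, $B\ge C_3n$ | $\Theta(n^{-(q-d_\infty)/2})$ |

**Two points about the statement.** First, the infimum table in [15] interchanges its conditions $\mathrm K_4,\mathrm K_5$ with their negations. We state the conditions that its proof uses.

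Second, the definition in [15] allows real operations, but the proof there treats them as rational when it describes $\mathcal C_\infty$ by an integer matrix. The theorem is false without this assumption. Take $q=2$, $\Pi=\{(\frac12,\frac12)\}$, source $\mathbb R^2$, target $\{x_1=x_2\}$, and the single unit-cost operation $(\sqrt2,-\sqrt2)$. Then $d_0=1$, $d_\infty=2$, and $\Phi(n,\sqrt n)=1$. Yet for even $n$ the only unstable histogram is $(n/2,n/2)$, which has probability $\Theta(n^{-1/2})$. Adding, deleting, and changing votes are all integer operations.

**Proof of Theorem 1.** We may assume that the source constraints include $x\ge0$. Adding them leaves $\mathcal U_{n,B}$ unchanged and replaces $\mathcal C_b$ by $\mathcal C_b\cap\mathbb R^q_{\ge0}$, so sufficiency is unaffected. The theorem uses $d_0$ or $d_\infty$ only when the corresponding cone contains a strictly positive point. Such a cone keeps its dimension when intersected with $\mathbb R^q_{\ge0}$.

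Steps 1 and 2 give the two decompositions, Steps 3 and 4 derive the bounds, and Step 5 combines them.

#### Step 1: Decompose the randomness into coins

**Lemma 1.** *The following hold for every $\vec\pi\in\Pi^n$.*

*(a) If a $d$-dimensional linear subspace contains a vector of nonzero size, then $X$ lies in any given translate of it with probability $O(n^{-(q-d)/2})$.*

*(b) For fixed $\rho$, every size-$n$ histogram $x$ within $\rho\sqrt n$ of $\mu$ has probability $\Omega(n^{-(q-1)/2})$.*

*Proof.* Let $\delta=\epsilon/q$. Agent $j$ first draws a shortlist, which is

- $\{i,q\}$ with probability $2\delta$, for each $i<q$;
- $\{i\}$ with probability $\pi_j(i)-\delta$, for each $i<q$;
- $\{q\}$ with probability $\pi_j(q)-(q-1)\delta$.

She then picks a uniformly random element of the shortlist. Her vote has distribution $\pi_j$.

For $i<q$, let $a_i$ and $N_i$ count the shortlists $\{i\}$ and $\{i,q\}$. Given all shortlists, $X_1,\dots,X_{q-1}$ depend on disjoint sets of coin flips. They are therefore independent, with
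$$X_i\sim a_i+\mathrm{Bin}(N_i,\tfrac12).$$
They also determine $X_q$. By (F2), the event $E$ that all $N_i\ge\delta n$ fails with probability $\exp(-\Omega(n))$.

(a) The size-$n$ points of the translate form an affine space of dimension $d-1$. On this space, some $d-1$ of the first $q-1$ coordinates determine the remaining $q-d$ of them. Condition on shortlists satisfying $E$ and on those $d-1$ coordinates. By (F3), each of the remaining $q-d$ takes its required value with probability $O(n^{-1/2})$, independently.

(b) The conditional mean $a_i+N_i/2$ is a sum of $n$ independent $[0,1]$-valued variables, and its expectation is $\mu_i$. By (F2), with probability at least $\frac12$, the event $E$ holds and $a_i+N_i/2$ is within $\sqrt{qn}$ of $\mu_i$ for all $i<q$. For such shortlists, $x_i-a_i$ is within $(\rho+\sqrt q)\sqrt{N_i/\delta}$ of $N_i/2$. By (F3), each of the $q-1$ independent events $X_i=x_i$ then has probability $\Omega(n^{-1/2})$. ∎

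#### Step 2: Decompose the unstable histograms into blocks

**Lemma 2.** *There are histograms $g_1,\dots,g_k$ (the blocks) of a common size $D\ge1$ with prices $p_i\ge0$, and finitely many pairs $(f,\beta)$ (the seeds) of a histogram and a nonnegative price, with the following properties. For all $n$ and $B$, the set $\mathcal U_{n,B}$ consists exactly of the size-$n$ vectors*
$$f+\sum_i\lambda_ig_i,\qquad (f,\beta)\text{ a seed},\quad\lambda\in\mathbb Z^k_{\ge0},\quad\beta+\sum_i\lambda_ip_i\le B.\tag{1}$$
*For all $b\in[0,\infty]$,*
$$\mathcal C_b=\Big\{\sum_i\alpha_ig_i:\ \alpha\in\mathbb R^k_{\ge0},\ \sum_i\alpha_ip_i\le b\Big\}.\tag{2}$$

*Proof.* The polyhedron
$$P=\{(x,o):\ A_Sx\le\mathbf b_S,\ o\ge0,\ A_T(x+\mathbf Oo)\le\mathbf b_T\}$$
involves neither $n$ nor $B$. Let $K$ be the cone obtained by setting the right-hand sides to zero. By (F1), $P=Q+K$ for a bounded, possibly empty, set $Q$, and $K$ is generated by finitely many integer vectors $(g_i,o_i)$. These vectors are nonnegative.

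Multiply the generators by positive integers so that all nonzero $g_i$ have the same size $D$. These $g_i$ are the blocks, with prices $p_i=c\cdot o_i$. Deleting a generator with $g_i=0$ from a nonnegative combination preserves $x$ and does not raise the cost. This proves (2).

The seeds are the pairs $(f,c\cdot o)$, where $(f,o)$ ranges over the integer points of the bounded set $Q+\sum_i[0,1](g_i,o_i)\subseteq P$. Adding generators to such a point gives an integer point of $P$, so every size-$n$ vector (1) is unstable.

Conversely, write an integer point of $P$ as $v+\sum_i\alpha_i(g_i,o_i)$ with $v\in Q$ and $\alpha\ge0$. Subtracting $\sum_i\lfloor\alpha_i\rfloor(g_i,o_i)$ leaves an integer point of that bounded set. Taking $\lambda_i=\lfloor\alpha_i\rfloor$ and deleting the generators with $g_i=0$ gives (1). ∎

Call a block *free* if its price is 0. By (2), the free blocks span a space $L_0$ of dimension $d_0$, and all blocks together span a space $L_\infty$ of dimension $d_\infty$.

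#### Step 3: Upper bounds

**Lemma 3.** *For every $\vec\pi\in\Pi^n$, the probability $\Pr(X\in\mathcal U_{n,B})$ is*

*(a) $\exp(-\Omega(n))$, if $B\le bn$ and $\mu/n$ has distance at least a fixed $\eta>0$ from $\mathcal C_b$;*

*(b) $O(n^{-(q-d_\infty)/2})$, if $d_\infty\ge1$;*

*(c) $O(\Phi(n,B))$, if $d_0\ge1$.*

*Proof.* (a) Removing the seed from (1) leaves a point of $\mathcal C_B\subseteq n\,\mathcal C_b$. So every unstable histogram has distance at least $\eta n-O(1)$ from $\mu$. Apply (F2) to each coordinate.

(b) The finitely many translates $f+L_\infty$ cover $\mathcal U_{n,B}$. Blocks have nonzero size, so Lemma 1(a) applies.

(c) Choose a basis of $L_\infty$ consisting of blocks, the first $d_0$ of them free. In this basis all blocks have rational coordinates, say with common denominator $M$. Only non-free blocks contribute to the last $d_\Delta$ coordinates of $\sum_i\lambda_ig_i$, and for these blocks (1) gives $\lambda_i\le B/p_i$.

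Each of these $d_\Delta$ coordinates is thus a multiple of $1/M$ of absolute value $O(B)$. Hence $O((B+1)^{d_\Delta})$ translates of $L_0$ cover $\mathcal U_{n,B}$, and Lemma 1(a) gives the bound $O((B+1)^{d_\Delta}n^{-(q-d_0)/2})$. The smaller of this bound and (b) is $O(\Phi(n,B))$. ∎

#### Step 4: Lower bounds

**Lemma 4.** *Suppose $\mathcal U_{n,B}\ne\emptyset$, $n$ is large, and $\pi$ is a distribution. The number of unstable histograms within $O(\sqrt n)$ of $n\pi$ is*

*(a) $\Omega\big((\sqrt n)^{d_\infty-1}\big)$, if $\pi\in\mathcal C_b$ and $B\ge bn+C\sqrt n$;*

*(b) $\Omega\big((\sqrt n)^{d_0-1}\min\{B+1,\sqrt n\}^{d_\Delta}\big)$, if $\pi\in\mathcal C_0$.*

*The constant $C$, the implied constants, and the threshold for $n$ depend only on the setting.*

*Proof.* In case (b), put $b=0$. Let $(f,\beta)$ be the seed of any member of $\mathcal U_{n,B}$. Then $\beta\le B$, and $(n-|f|)/D$ is an integer.

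By (2), we can write $n\pi=\sum_i\alpha_ig_i$ with $\alpha\ge0$ and $\sum_i\alpha_ip_i\le bn$. Comparing sizes gives $\sum_i\alpha_i=n/D$, so after renumbering $\alpha_1\ge n/(kD)$. Extend $g_1$ to a basis of $L_\infty$ consisting of blocks. In case (b), $g_1$ is free, and we choose the basis to contain $d_0$ free blocks.

For each basis block $g_i$ with $i\ge2$, choose an integer $t_i\in[0,\sqrt n]$. Put $t_i=0$ for the blocks outside the basis. Define
$$\lambda_i=\lfloor\alpha_i\rfloor+t_i\quad(i\ge2),\qquad
\lambda_1=\frac{n-|f|}{D}-\sum_{i\ge2}\lambda_i,\qquad
x(t)=f+\sum_i\lambda_ig_i.$$
Every $\lambda_i$, including $\lambda_1$, is an integer equal to $\alpha_i+O(\sqrt n)$. In particular $\lambda_1\ge0$ for large $n$. So $x(t)$ is a size-$n$ histogram within $O(\sqrt n)$ of $n\pi$. Since
$$x(t)=x(0)+\sum_{i\ge2}t_i(g_i-g_1),$$
linear independence shows that different choices of $t$ give different histograms. It remains to check the price constraint in (1).

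(a) The price is at most $bn+O(\sqrt n)$, which is at most $B$ for a suitable $C$. All $(\lfloor\sqrt n\rfloor+1)^{d_\infty-1}$ choices are therefore unstable.

(b) Every block with $\alpha_i>0$ is free, so the price is $\beta+\sum_{i\ge2}t_ip_i$. This is at most $B$ if the $d_\Delta$ non-free basis blocks satisfy
$$t_i\le T:=\min\Big\{\sqrt n,\ \frac{B-\beta}{1+\sum_jp_j}\Big\}.$$
That leaves $(\lfloor\sqrt n\rfloor+1)^{d_0-1}(\lfloor T\rfloor+1)^{d_\Delta}$ choices. There are finitely many seeds, so $\beta=O(1)$ and
$$\lfloor T\rfloor+1\ge\max\{1,T\}=\Omega(\min\{B+1,\sqrt n\}).\qquad∎$$

#### Step 5: Combine the bounds

The zero case is immediate. Otherwise the probability is at least $\epsilon^n$ for every $\vec\pi$.

*Exponential rows.* Take $b=\infty$ or $b=C_2$, respectively. Then $B\le bn$ and $b$ is not sufficient. For the supremum, the compact set $\mathrm{CH}(\Pi)$ has positive distance from the closed set $\mathcal C_b$, so Lemma 3(a) applies to every $\vec\pi$. For the infimum, apply it to a $\vec\pi$ that tracks a fixed point of $\mathrm{CH}(\Pi)\setminus\mathcal C_b$.

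*Polynomial rows.* The relevant cone contains a distribution, so Lemma 3(b) and (c) give the upper bounds. For the lower bounds, take $b=0$ in the second row and a fixed sufficient $b<C_3$ in the fourth. For the supremum, let $\vec\pi$ track some $\pi\in\mathrm{CH}(\Pi)\cap\mathcal C_b$. For the infimum, let $\vec\pi$ be arbitrary and put $\pi=\mu/n\in\mathcal C_b$. Each histogram counted by Lemma 4 has probability $\Omega(n^{-(q-1)/2})$ by Lemma 1(b). Multiplying gives the stated bounds and proves Theorem 1. □

**The threshold.** By (2), every distribution in $\mathcal C_\infty$ lies in $\mathcal C_b$ for $b=\max_ip_i/D$. Deleting the non-free blocks in (2) also shows that
$$\text{every point of }\mathcal C_b\text{ is within }O(b)\text{ of }\mathcal C_0.\tag{3}$$
Hence $0<B^*<\infty$ in the last two rows. Choosing a sufficient $b<B^*+n^{-1/2}$ in Step 5 shows that the last row already holds for $B\ge B^*n+(C+1)\sqrt n$.

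### 4.2 The $\psi>0$ Case

Let $\mathcal U^\psi_{n,B}$ be the set of size-$n$ histograms within $L_1$-distance $2\psi n$ of $\mathcal U_{n,B}$. These are the histograms that can be made unstable by modifying at most $\psi n$ votes. Let $\mathcal N_\psi$ be the set of distributions within $L_1$-distance $2\psi$ of some distribution in $\mathcal C_0$. As in the proof in [15], only nonnegative points of $\mathcal C_0$ count here.

**Theorem 2 (PMV-instability, $\psi>0$; [15, Theorem 2]).** *Under the assumptions of Theorem 1, fix $\psi>0$ and $C_1>0$, and let $0\le B\le C_1\sqrt n$. Then $\mathrm{opt}_{\vec\pi}\Pr(X\in\mathcal U^\psi_{n,B})$ is*

- *$0$, if $\mathcal U_{n,B}=\emptyset$;*
- *otherwise $\Theta(1)$, if $\mathrm{CH}(\Pi)$ meets $\mathcal N_\psi$ (for $\sup$) or is contained in it (for $\inf$);*
- *$\exp(-\Theta(n))$ in the remaining case.*

**Proof sketch.** One histogram from Lemma 4 has a neighborhood of constant probability. The exponential case follows from (3). The full proof is in Appendix A. □

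## 5 Applications: Semi-Random Coalitional Influence

Fix $m\ge3$ alternatives, and let the $q=m!$ vote types be the rankings. An *integer generalized scoring rule* (int-GSR) [16] selects its winner from the signs of $h\cdot x$ for finitely many integer vectors $h$, where $x$ is the histogram.

**The first application** covers all such rules.

**Theorem 3 (Generalized scoring rules; [15, Theorem 6]).** *Fix an int-GSR, a closed and strictly positive $\Pi$, and one of CM and MoV. There is $C_1>0$ such that, for $0\le B\le C_1n$, the supremum and the infimum of the likelihood over $\Pi^n$ are each*
$$0,\qquad\exp(-\Theta(n)),\qquad\text{or}\qquad\Theta\Big(\frac{\min\{B+1,\sqrt n\}^{d_\Delta}}{(\sqrt n)^{m!-d_0}}\Big).$$
*The case and the integers $0\le d_0,d_\Delta\le m!$ may depend on $n$ and $B$.*

**Proof sketch.** The event is a finite union of instability settings, and Lemmas 3 and 4 apply to each. The full proof is in Appendix B.1. □

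**The second application** identifies the rate for common rules. Impartial Culture is the case where $\Pi$ contains only the uniform distribution.

**Theorem 4 (Common rules; [15, Theorem 3]).** *Fix $m\ge3$. Consider an integer positional scoring rule, STV, ranked pairs, Schulze, maximin, or Copeland, with lexicographic tie-breaking. Let $\Pi$ be closed and strictly positive, with the uniform distribution in $\mathrm{CH}(\Pi)$. For large $n$ and all $B\ge1$, the supremum of the likelihood of CM, and that of MoV, is $\Theta(\min\{B/\sqrt n,1\})$. With fixed contamination $\psi>0$, it is $\Theta(1)$.*

**Proof sketch.** Each rule has a boundary between two winners that one manipulator can cross. This gives a setting with $d_0=q-1$ and $d_\infty=q$. The full proof is in Appendix B.2. □

## 6 Related Work and Discussions

**The original proof.** The closest work is [15], and we know of no other proof of Theorem 1. The cones, the dimension count that predicts $\Phi$, and the use of Hoeffding's inequality all come from that paper. The table shows what changes.

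| Task | Proof in [15] | This paper |
|---|---|---|
| Probability estimates | Two imported pointwise lemmas and two Bayesian-network calculations | One conditioning |
| Exponential bounds | A recession-cone calculation and LP sensitivity [2] | Remove the seed |
| Polynomial upper bounds | A three-way partition of coordinates, two Gauss–Jordan eliminations, and LP sensitivity | $\lambda_i\le B/p_i$ |
| Polynomial lower bounds | Two constructions of well-separated real points, rounded by integer-programming proximity [2] | One family of integer points |

The main saving comes from leaving $n$ and $B$ out of the polyhedron $P$, so that one decomposition serves every case. Equal block sizes reduce all divisibility questions to reusing a seed.

**Probability bounds for PMVs.** Xia proved anti-concentration bounds of the kind in Lemma 1(a) in [13], also by letting some coordinates determine the others. Lemma 1(b) corresponds to [14, Lemma 1], and [14] also settles the case of one polyhedron with no budget. Beame, Holman, and Kornerup [1] prove a pointwise upper bound by successive conditioning. Our shortlists are a multivariate form of Bernoulli part extraction, which goes back to Kolmogorov and McDonald; see Davis and McDonald [3] and Giuliano and Weber [5].

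**Integer points of polyhedra.** Rounding down the coefficients of cone generators, as in Lemma 2, is the classical proof of Meyer's theorem on integer hulls [8], [12, Chapter 16]. A similar rounding underlies the proximity theorem of Cook et al. [2].

**Likelihood of coalitional manipulability.** Xia and Conitzer [16] and Mossel, Procaccia, and Rácz [9] studied the transition at $\sqrt n$ for i.i.d. votes. Karabekyan and Karpov [7] recently computed leading constants for particular three-candidate rules under Impartial Culture.

## 7 Summary and Future Work

We proved the PMV-instability theorem by decomposing unstable histograms into priced blocks and the randomness into fair coins. We did not revisit the applications in [15] to control, bribery, and manipulation for the loser. Natural next questions are how the constants depend on $q$, what happens when $B$ is just below $B^*n$, and how far strict positivity can be relaxed.

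## A Materials for Section 4

**Proof of Theorem 2.** As before, assume the source constraints include $x\ge0$. The zero case is immediate, and otherwise the probability is at least $\epsilon^n$.

*The exponential case.* By (1) and (3), each $u\in\mathcal U_{n,B}$ is within $O(\sqrt n)$ of some $y\in\mathcal C_0$. For large $n$, it follows that $u/n$ is within $O(n^{-1/2})$ of the distribution $y/|y|\in\mathcal C_0$.

Suppose $\mu/n$ has $L_1$-distance at least $2\psi+\eta$ from every distribution in $\mathcal C_0$, for a fixed $\eta>0$. Then $X\in\mathcal U^\psi_{n,B}$ forces $\|X-\mu\|_1\ge\eta n-O(\sqrt n)$, and (F2) applies. For the supremum, compactness gives one such $\eta$ for all $\vec\pi$. For the infimum, track a fixed point of $\mathrm{CH}(\Pi)\setminus\mathcal N_\psi$.

*The constant case.* For the supremum, track a point of $\mathrm{CH}(\Pi)\cap\mathcal N_\psi$. For the infimum, every $\mu/n$ lies in $\mathcal N_\psi$. In both cases, apply Lemma 4(b) to the nearby distribution in $\mathcal C_0$. This gives $u\in\mathcal U_{n,B}$ with $\|u-\mu\|_1\le2\psi n+\rho\sqrt n$ for a constant $\rho$.

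Move from $\mu$ toward $u$ by $L_1$-distance $(\rho+1)\sqrt n$, stopping if $u$ is reached, and call the result $w$. Then $\|w-u\|_1\le2\psi n-\sqrt n$ for large $n$. There are $\Omega(n^{(q-1)/2})$ integer vectors of size $n$ within $L_1$-distance $\sqrt n$ of $w$. They are within $O(\sqrt n)$ of $\mu$, hence nonnegative, and they all lie in $\mathcal U^\psi_{n,B}$. By Lemma 1(b), their total probability is $\Omega(1)$. □

## B Materials for Section 5

### B.1 Proof of Theorem 3

**Step 1: Write the event as a union.** For each sign pattern, form the polyhedron given by $x\ge0$ and the corresponding constraints $h\cdot x\ge1$, $h\cdot x=0$, or $h\cdot x\le-1$. Each ordered pair of patterns with different winners $a,a'$ gives a source and a target. The operations are the vote changes $e_{R'}-e_R$ at unit cost. For CM, we allow only rankings $R$ that prefer $a'$ to $a$.

A successful coalition makes the histogram unstable in one of these settings. Conversely, suppose $x$ is unstable, with target histogram $x'=x+\mathbf Oo\ge0$. Then $x'$ arises by changing $\sum_R\max\{x_R-x'_R,0\}\le B$ existing votes, all of allowed types.

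**Step 2: Bound the union.** Index the settings by superscripts $i$, and call $i$ *active* if $\mathcal U^i_{n,B}\neq\emptyset$. If none is active, the likelihood is 0. Otherwise it is at least $\epsilon^n$. For $\pi\in\mathrm{CH}(\Pi)$, put
$$J(\pi)=\{i:\pi\in\mathcal C^i_0\},\qquad V(\pi)=\max\{\Phi^i(n,B):i\in J(\pi)\text{ is active}\},$$
with $\max\emptyset=0$. We claim that the likelihood is $\Theta(\mathrm{opt}_\pi V(\pi))$ if this value is nonzero, and exponentially small otherwise.

Lemmas 1(b) and 4(b) give probability $\Omega(V(\pi))$ whenever $\mu$ is within $q$ of $n\pi$. This proves the lower bounds for both adversaries.

For the upper bounds, fix one representative $\pi$ for each of the finitely many values of $J$. By (3), a compact set disjoint from $\mathcal C^i_0$ has positive distance from $\mathcal C^i_{C_1}$ for small $C_1>0$. Choose one $C_1$ for which this implication holds for all $i$, for $\mathrm{CH}(\Pi)$, and for each representative. Now apply Lemma 3(a) and (c).

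- For the supremum, an active $i$ contributes $O(\max V)$ if $\mathcal C_0^i$ meets $\mathrm{CH}(\Pi)$, and $\exp(-\Omega(n))$ otherwise.
- For the infimum, track a representative $\pi$ that minimizes $V$. An active $i$ contributes $O(\min V)$ if $i\in J(\pi)$, and $\exp(-\Omega(n))$ otherwise.

Nonzero values of $V$ are at least $n^{-q/2}$, so the union bound proves the claim. Step 2 applies to any finite union of settings. □

### B.2 Proof of Theorem 4

We use the standard definitions of the rules, as given in [15, Section 2 and Appendix A.1]. Each rule is determined by comparisons of integer scores or majority margins, so it is an int-GSR.

**Upper bound.** Changing the winner changes the sign of some $h\cdot x$, where $h$ is not a multiple of the all-ones vector $\mathbf 1$. With at most $B$ changed votes, $h\cdot x$ must initially take one of $O(B)$ integer values. Each value has probability $O(n^{-1/2})$ by Lemma 1(a).

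**A criterion for the lower bound.** CM implies MoV, so it suffices to treat CM. Suppose there are integer vectors $h,v_1,\dots,v_s$ orthogonal to $\mathbf 1$ such that, with $W=\{x:v_l\cdot x>0\text{ for all }l\}$:

1. some point of $W$ satisfies $h\cdot x=0$;
2. for some $\theta\in\{0,1\}$, a histogram in $W$ elects alternative 1 if $h\cdot x\ge\theta$, and alternative 2 otherwise;
3. some vote change $z=e_{R'}-e_R$, where $R$ prefers 2 to 1, has $h\cdot z=-\kappa<0$.

Impose $x\ge0$ and all $v_l\cdot x\ge1$ on both source and target. Add $h\cdot x\ge\theta$ to the source and $h\cdot x\le\theta-1$ to the target. With the single unit-cost operation $z$, every unstable histogram is manipulable. The uniform distribution lies in $\mathcal C_0$.

Add a multiple of $\mathbf 1$ to the point in condition 1 and normalize. This gives a strictly positive distribution $y\in W\cap h^\perp$. Near $y$, the cone $\mathcal C_0$ coincides with $h^\perp$, and $\mathcal C_\infty$ contains all points with $h\cdot x\ge0$. Hence $d_0=q-1$ and $d_\infty=q$.

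Next, round $ny$ to a size-$n$ histogram. Add a bounded integer multiple of $z$, of either sign, to obtain $\theta\le h\cdot x<\theta+\kappa$. For large $n$ the result lies in $\mathcal U_{n,1}$. Theorem 1 now gives $\Omega(\min\{B/\sqrt n,1\})$ for all $B\ge1$. For $\psi>0$, apply Theorem 2 with $B=1$ and use monotonicity in $B$.

**Checking the criterion.** We use essentially the boundaries chosen in [15]. Write $w_{ab}$ for the majority margin of $a$ over $b$. A string such as $213$ denotes the ranking $2\succ1\succ3\succ4\succ\dots\succ m$. All score differences and margins vanish at $\mathbf 1$ by symmetry.

- **Positional scoring rules.** Let the scores be $s_1\ge\dots\ge s_m$, with $s_1>s_m$. In $W$, alternatives 1 and 2 outscore all others. Let $h$ be the score of 1 minus that of 2, so condition 2 holds. For condition 1, take one copy of each ranking with 1 and 2 in the top two places. For condition 3, let $R$ place 2 immediately above 1 at a smallest gap $s_i-s_{i+1}$, and let $R'$ place 2 first and 1 last. That gap is less than $s_1-s_m$ because $m\ge3$.

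- **STV.** In $W$, on every restriction to a set properly containing $\{1,2,3\}$, each of these three has a higher plurality score than every other alternative. On $\{1,2,3\}$, alternative 3 has the strictly highest score. Finally, $w_{13},w_{23}>0$. Let $h$ be the plurality score of 1 minus that of 2 on $\{1,2,3\}$. Its sign decides which of them survives and then beats 3. For condition 1, take $123,213,321$ with multiplicities $2,2,3$. For condition 3, change $321$ to $231$.

- **Ranked pairs, Schulze, and maximin.** In $W$, we have $0<w_{12}<w_{23}$, $0<w_{31}<w_{23}$, and $w_{ab}>w_{23}$ for $a\le3<b$. Let $h=w_{12}-w_{31}$. Each rule elects the alternative with the weakest defeat in the cycle $1\to2\to3\to1$, and elects 1 when $h\cdot x=0$. For condition 1, take $123,231,312$ with multiplicities $2,2,1$. For condition 3, change $213$ to $231$.

- **Copeland.** In $W$, we have $w_{13},w_{21}>0$ and $w_{ab}>0$ for $a\le3<b$. Let $h=w_{32}$. If $h\cdot x>0$, alternative 1 wins a three-way tie. If $h\cdot x<0$, alternative 2 is the Condorcet winner. If $h\cdot x=0$, alternative 2 wins when pairwise ties earn positive points, and 1 wins otherwise. For condition 1, take $213,132,321$ with multiplicities $2,1,1$. For condition 3, change $321$ to $231$. □
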